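# Quantized Push-sum with Out-degree Weights Tolerates Constant Unbiased Noise on Every Directed Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Taheri, Mokhtari, Hassani and Pedarsani proved that quantized push-sum converges when the relative quantization error $\omega$ is below a bound that shrinks with the spectral gap of the network. We determine how far this requirement can be relaxed for the choices made in their experiments: out-degree weights and unbiased quantizers, which we assume to be randomized independently. Without any change to the algorithm, $\omega^2\le 8/59$ gives linear mean-square convergence on every strongly connected directed graph, whatever its size, degrees or spectral gap. It also gives the $O(1/\sqrt{nT})$ learning rates for smooth convex and non-convex losses with bounded stochastic gradients. For every $\omega^2>1/7$ we construct a graph and an unbiased quantizer for which the algorithm diverges exponentially. The value $1/7$ is the exact threshold for the class of out-regular graphs and for the class of graphs without two-way links. No universal constant exists if unbiasedness, independence or the restriction on the weights is dropped.

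## 1 Introduction

In decentralized learning, $n$ nodes minimize
$$f(\mathbf x)=\frac1n\sum_{i=1}^n f_i(\mathbf x),\qquad \mathbf x\in\mathbb R^d,$$
where only node $i$ has access to $f_i$. When links are one-way, the standard averaging method is push-sum. It needs almost no knowledge of the network: each node divides what it holds equally among itself and its out-neighbors.

Taheri et al. [1] showed that push-sum still converges when nodes send quantized differences. Their guarantee, however, depends on global properties of the network. Suppose the powers of the weight matrix approach their limit at rate $C\lambda^t$, and the quantizer satisfies $\mathbb E\|Q(\mathbf u)-\mathbf u\|^2\le\omega^2\|\mathbf u\|^2$. All three theorems of [1] require
$$\omega=O\big((1-\lambda)/C\big).\tag{1}$$
On a directed ring this forces $\omega=O(n^{-2})$. Toghani and Uribe [2] allow any $\omega<1$, but they damp the averaging step by a factor that again depends on $C$ and $\lambda$.

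We ask whether one quantizer can serve all directed graphs, with the original algorithm and equal splitting. There is a reason to doubt it. A node of large out-degree keeps only a small share for itself, so the weight matrix can be nearly periodic, and quantization errors can circulate with almost no damping. With biased quantizers the tolerable error does tend to zero as degrees grow. We show that independent unbiased errors are diluted by equal splitting just enough to make up for the weak damping.

Our contributions, for out-degree weights and independent unbiased quantizers, are as follows.

- **A universal condition.** Condition (1) can be replaced by $\omega^2\le8/59\approx0.1356$ on every strongly connected graph. For $\omega^2\le1/8$, the mean-square gossip error decays as $e^{-\Omega(t/\tau)}$, where $\tau$ is the relaxation time of exact push-sum. The $O(1/\sqrt{nT})$ learning rates also hold, under the assumptions of [1] on the losses.
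- **A lower bound.** No constant above $1/7\approx0.1429$ is possible. In high dimension even the first moment of the error, which is the quantity bounded in [1], diverges.
- **An exact threshold.** The algorithm converges on all out-regular graphs, for all such quantizers, if and only if $\omega^2\le1/7$. The same holds for graphs without two-way links. For unrestricted graphs we leave open the gap between $8/59$ and $1/7$.

**Notation.** Vectors held by nodes are rows, and the matching capital letter stacks them into an $n\times d$ matrix. We write $[X]_i$ for row $i$, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. The letter $c$ denotes a positive absolute constant that may change between occurrences.

### 1.1 Prior Work

**Push-sum.** The protocol is due to Kempe, Dobra and Gehrke [3]. Nedić and Olshevsky [4] analyzed its use in optimization.

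**Quantized gossip.** Carli, Bullo and Zampieri [5] studied difference encoding for doubly stochastic weights and deterministic quantizers. For symmetric weights, Koloskova, Stich and Jaggi [6] handled arbitrary contractive compressors by damping. Zhang, You and Xie [7] then obtained linear dependence on the spectral gap, with damping set by $\omega$ and the smallest eigenvalue. The undamped framework of Michelusi, Scutari and Lee [8] uses $O(\log(1+\frac1{1-\lambda}))$ bits per coordinate.

On directed graphs, the closest works are [1] and [2]. The rate in [2] is quadratic in $1-\lambda$. Compressed push-pull [9] accepts unbiased compressors but uses tuned parameters. We know of no published condition for the undamped algorithm that is independent of the graph.

**Tools.** Reducing mean-square stability to a matrix of squared impulse responses is classical in control [10, 11]. Bounding rounding errors by telescoping a quadratic potential, as in Lemma B.1, is familiar from randomized load balancing [12]. The weighted norm below is standard for directed networks; see [13]. Bounding an integral over the circle by a few Taylor coefficients follows Szegő's prediction argument. The new ingredient is Theorem 4.1, a universal bound on the second time-differences of random walk on a directed graph.

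## 2 Network Model

Let $\mathcal G$ have $n\ge2$ nodes, each with a self-loop. Write $j\to i$ if $j\ne i$ and $j$ sends to $i$. Let $d_j\ge2$ be the out-degree of $j$, counting the self-loop, and put $a_j=1/d_j$.

**Assumption 1 (Graph structure).** $\mathcal G$ is strongly connected.

**Assumption 2 (Out-degree weights).** $A_{ij}=a_j$ if $i=j$ or $j\to i$, and $A_{ij}=0$ otherwise.

These are the weights of Example 1 in [1]. The matrix $A$ is column stochastic and primitive, so $A^t\to\Pi:=\boldsymbol\phi\mathbf 1^T$ for a positive probability vector $\boldsymbol\phi$. Define
$$\|X\|_\phi^2=\sum_i\frac{\|[X]_i\|^2}{\phi_i},\qquad \delta=\inf_{i,\,t\ge0}[A^t\mathbf 1]_i>0,\qquad \tau=\min\{t\ge1:\|A^t-\Pi\|_\phi\le\tfrac12\}.$$
For operators, $\|\cdot\|_\phi$ is the induced norm.

**Proposition 2.1.** We have $\|A\|_\phi\le1$, and for all $i$ and $t\ge0$,
$$\|A^t-\Pi\|_\phi\le2^{-\lfloor t/\tau\rfloor},\qquad \phi_i\ge\frac\delta n,\qquad \frac{\phi_i}{[A^t\mathbf 1]_i^2}\le\frac1\delta.\tag{2}$$
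If $\|A^t-\Pi\|\le C\lambda^t$ for all $t$, then $\tau\le\lceil\log(8\sqrt n\,C)/\log(1/\lambda)\rceil$.

*Proof.* By Cauchy–Schwarz, if the matrix $|B|$ of absolute values has column sums at most $b_1$ and $|B|\boldsymbol\phi\le b_2\boldsymbol\phi$, then $\|B\|_\phi^2\le b_1b_2$. This gives $\|A\|_\phi\le1$ and $\|A^t-\Pi\|_\phi^2\le2\sqrt n\,C\lambda^t$. The first bound in (2) follows by submultiplicativity, since $\Pi$ is an orthogonal projection in this norm. The other two follow from $A^t\mathbf 1\to n\boldsymbol\phi$ and $A^t\mathbf 1\ge A^t\boldsymbol\phi=\boldsymbol\phi$. ∎

**Example 1 (Layered cycle).** The graph $\mathcal C_{P,m}$ has $P\ge2$ layers of $m$ nodes, arranged in a cycle. Each node sends to every node of the next layer, so all out-degrees equal $m+1$. For $P\ge3$ there are no two-way links. For $m=1$ it is the directed ring.

## 3 Quantized Push-sum for Directed Graphs

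We recall the two algorithms of [1], with time indices shifted to start at zero.

### 3.1 Gossip

**Algorithm 1.** Start from data $X(0)$, with $\widehat X(-1)=0$ and $\mathbf y(0)=\mathbf 1$. In round $t\ge0$, set
$$\begin{aligned}
\mathbf u_i(t)&=\mathbf x_i(t)-\widehat{\mathbf x}_i(t-1), &\widehat{\mathbf x}_i(t)&=\widehat{\mathbf x}_i(t-1)+Q(\mathbf u_i(t)),\\
X(t+1)&=X(t)+(A-I)\widehat X(t), &\mathbf y(t+1)&=A\mathbf y(t).
\end{aligned}$$
Node $i$ transmits $Q(\mathbf u_i(t))$ and the scalar $y_i(t)$. Its estimate of the average is $\mathbf z_i(t)=\mathbf x_i(t)/y_i(t)$. We write $\bar{\mathbf x}(t)=\frac1n\sum_i\mathbf x_i(t)$.

### 3.2 Decentralized optimization

**Algorithm 2.** Start from $X(0)=0$. In each round, perform the steps above and compute $\mathbf z_i(t+1)$. Then subtract $\alpha\nabla F_i(\mathbf z_i(t+1),\zeta_{i,t+1})$ from $\mathbf x_i(t+1)$, where $\nabla F_i$ is a stochastic gradient of $f_i$.

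### 3.3 Propagation of quantization errors

Let $\mathbf e_i(t)=Q(\mathbf u_i(t))-\mathbf u_i(t)=\widehat{\mathbf x}_i(t)-\mathbf x_i(t)$. Put $B(0)=X(0)$. For $t\ge1$, let $B(t)$ be the gradient step added to $X(t)$, which is zero in Algorithm 1. Then
$$X(t+1)=AX(t)+(A-I)E(t)+B(t+1),\qquad U(t+1)=X(t+1)-X(t)-E(t).$$
Define the first and second differences of the powers of $A$ by
$$J_0=H_0=I,\qquad J_s=A^s-A^{s-1},\qquad H_s=J_s-J_{s-1}\quad(s\ge1).$$
Unrolling the recursions gives
$$X(t)=\sum_{s=0}^tA^sB(t-s)+\sum_{s=1}^tJ_sE(t-s),\tag{3}$$
$$U(t)=\sum_{s=0}^tJ_sB(t-s)+\sum_{s=1}^tH_sE(t-s).\tag{4}$$
Old errors therefore re-enter the quantizers through $H_s$ and create new errors.

Let $M_s$ be the entrywise square of $H_s$, and let $M=\sum_{s\ge1}M_s$. We measure the feedback by the *noise gain*
$$K(\mathcal G)=\max_i\frac{[M\mathbf v]_i}{v_i},\qquad\text{where}\quad v_i=\sum_{j:\,j\to i}\frac{\phi_j\,a_j^2}{(1+a_j)^2}.\tag{5}$$
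The weights $v_i$ charge the noise at a node to the self-loops of its in-neighbors. They appear only in the analysis.

## 4 Convergence Analysis

All remaining proofs are in the Appendix.

**Assumption 3 (Quantization scheme).** For every $\mathbf u$, we have $\mathbb E\,Q(\mathbf u)=\mathbf u$ and $\mathbb E\|Q(\mathbf u)-\mathbf u\|^2\le\omega^2\|\mathbf u\|^2$. Every node uses fresh independent randomness in every round.

**Example 2 (Stochastic rounding).** The quantizer of [14], used in [1], rounds each $|u_k|/\|\mathbf u\|$ without bias to an adjacent multiple of $1/\ell$. It satisfies Assumption 3 with $\omega^2=d/(4\ell^2)$. Taking $\ell=\lceil\sqrt{2d}\,\rceil$ gives $\omega^2\le1/8$. The integer levels have expected sum at most $\ell\sqrt d$. Signs and unary levels therefore cost at most $(2+\sqrt2)d+\sqrt d$ bits in expectation. As in [1], the norm and $y_i$ are sent exactly.

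**Assumption 4 (Losses).** Each $\nabla f_i$ is $L$-Lipschitz, and $f^\star=\inf f>-\infty$. Given the past, the stochastic gradients are unbiased and independent across nodes, with variance at most $\sigma^2$ and second moment at most $D^2$.

Call a node $i$ *tame* if it lies on no two-way link, or if $d_i\le2d_j$ for all $j\to i$. All nodes are tame in an out-regular graph, whatever its in-degrees. All nodes are also tame in a graph without two-way links, whatever its degrees.

**Theorem 4.1 (Noise gain).** Under Assumptions 1–2,
$$K(\mathcal G)<7+\min\Big\{\frac38,\ \frac1{\min_jd_j}\Big\}.$$
If every node is tame, then $K(\mathcal G)<7$.

**Remark 1.** Informally, $7=5+2$. When degrees are large, an error returns to its own quantizer in the next two rounds with coefficients close to $-2$ and $1$, which contributes $5$. The error can also circulate for a number of rounds proportional to the degree, but splitting divides its squared size by the degree. These effects cancel and contribute up to $2$.

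**Theorem 4.2 (Gossip).** Let Assumptions 1–3 hold and suppose $\varepsilon:=1-\omega^2K(\mathcal G)>0$. Then Algorithm 1 satisfies, for all $i$ and $t$,
$$\mathbb E\|\mathbf z_i(t)-\bar{\mathbf x}(0)\|^2\le\frac{c\,n^2}{\varepsilon\delta^2}\,\|X(0)\|_F^2\,\exp\Big(-\frac{\varepsilon t}{c\,\tau}\Big).$$
The hypothesis holds on every graph if $\omega^2\le8/59$, and on every graph whose nodes are all tame if $\omega^2\le1/7$. If $\omega^2\le1/8$, then $\varepsilon\ge5/64$ on every graph.

**Remark 2.** With Example 2, the exponent is within an absolute factor of the exponent in (2) for exact communication. In the parameters of [1], $\tau=O(\log(nC)/(1-\lambda))$. We do not claim the particular rate $\lambda^{t/2}$, which [1] obtains under condition (1).

**Theorem 4.3 (Convex and non-convex objectives).** Let Assumptions 1–4 hold with $\varepsilon=1-\omega^2K(\mathcal G)>0$. Run Algorithm 2 for $T\ge n$ rounds with $\alpha=\sqrt n/(4L\sqrt T)$. Then for all $i$ and $t<T$,
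$$\mathbb E\|\mathbf z_i(t+1)-\bar{\mathbf x}(t)\|^2\le\Delta:=\frac{c\,n^4\tau^2D^2}{\varepsilon^2\delta^2L^2\,T},$$
and
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar{\mathbf x}(t))\|^2\le\frac{8L(f(0)-f^\star)+\sigma^2/4}{\sqrt{nT}}+L^2\Delta.$$
If the $f_i$ are convex and $\mathbf z^\star$ minimizes $f$, then for every $i$,
$$\mathbb Ef\Big(\frac1T\sum_{t=1}^T\mathbf z_i(t)\Big)-f^\star\le\frac{8L\|\mathbf z^\star\|^2+\sigma^2/(2L)}{\sqrt{nT}}+4L\Delta.$$

**Remark 3.** The topology and the quantizer affect only the $1/T$ terms. We have not optimized the power of $n$ in those terms, and it is larger than in [1].

## 5 Lower Bounds

Consider the quantizer
$$Q(\mathbf u)=\mathbf u+\frac{\omega\|\mathbf u\|}{\sqrt d}\,\boldsymbol\xi,\qquad\boldsymbol\xi\sim\mathcal N(0,I_d),\tag{6}$$
which satisfies Assumption 3. We say that Algorithm 1 *diverges in $r$-th mean* if
$$\limsup_{t\to\infty}\big(\mathbb E\|Z(t)\|_F^r\big)^{1/t}>1.$$

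**Theorem 5.1 (Layered cycles).** For all $P\ge2$ and $m\ge1$,
$$K(\mathcal C_{P,m})=7-\frac{12}{m+2}.$$
If $\omega^2K(\mathcal C_{P,m})>1$, then Algorithm 1 with quantizer (6) diverges in mean square from every $X(0)\ne0$. For all sufficiently large $d$ it also diverges in first mean.

**Corollary 5.2.** Fix either the class of out-regular graphs or the class of graphs without two-way links. Under Assumptions 1–3, Algorithm 1 converges in mean square for every graph in the class, every input and every quantizer with parameter $\omega$ if and only if $\omega^2\le1/7$. For the class of all strongly connected graphs, the critical value of $\omega^2$ lies in $[8/59,\,1/7]$.

This follows from Theorem 4.2 and from Theorem 5.1 with $P=3$ and $m$ large. Taking $m=1$ shows that the critical value on a directed ring is $\omega^2=1/3$, whatever its length.

The next result shows that none of our three hypotheses can simply be removed.

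**Proposition 5.3.** Algorithm 1 diverges in mean square, from suitable data, in each of the following cases.

- (a) *Bias.* On $\mathcal C_{2,m}$, take $Q(\mathbf u)=(1+\omega)\mathbf u$ with $\omega>1/(2m+1)$.
- (b) *Shared randomness.* On $\mathcal C_{2,m}$, take $Q(\mathbf u)=(1\pm\omega)\mathbf u$ with $\omega^2>1/(4m+1)$, where all nodes share one fresh fair sign per round.
- (c) *Other weights.* On two nodes with self-weights $a\le1/2$ and cross-weights $1-a$, take (6) with $\omega^2>a/(2-a)$.

Part (a) reflects the known effect of an eigenvalue near $-1$ (compare [5, 7]) and is included for contrast.

## 6 Conclusion and Future Work

With equal splitting and independent unbiased rounding, the precision that quantized push-sum needs does not depend on the network. The largest admissible relative variance is $1/7$ on two broad classes of graphs, and is within $6\%$ of $1/7$ in general. Whether it equals $1/7$ in general remains open. A counterexample would need a node that lies on a two-way link and has more than twice the out-degree of one of its in-neighbors. Our lower bound concerns the whole class in Assumption 3, so a particular quantizer may tolerate more.

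# Appendix

## A Proof of Theorem 4.1: Noise Gain

Fix a node $i$, and let $\iota$ be its indicator vector. Put $\nu_j=(1-a_j)\phi_j$. The equation $A\boldsymbol\phi=\boldsymbol\phi$ says that
$$\nu_k=\sum_{j:\,j\to k}a_j\phi_j=\sum_{j:\,j\to k}\frac{\nu_j}{d_j-1}.\tag{7}$$
Write $\operatorname{av}_j$ for the average over the $d_j-1$ nodes $k$ with $j\to k$. For $w$ on the unit circle, put $\eta=|1-w|^2$. Let $\langle\cdot\rangle$ denote the mean over the circle.

### Step 1: Generating functions

Define the rational functions
$$h_k(w)=(1-a_iw)\sum_{t\ge0}(A^t)_{ik}w^t,\qquad m_j=\operatorname{av}_jh,\qquad G_j(w)=\frac{(1-a_j)w}{1-a_jw}.$$
The matrix $R=(I-wA)^{-1}$ satisfies $R=I+wRA$. Entry $(i,j)$ of this identity gives
$$h_j=\iota_j+G_jm_j.\tag{8}$$
By induction on the degree, (8) shows that all Taylor coefficients of $h$ are nonnegative. Write
$$h=\iota+gw+g'w^2+\cdots.$$
Then $g_i=0$, $g_k=A_{ik}$ for $k\ne i$, and $g'_i=(1-a_i)\operatorname{av}_ig$. In particular, $g'_i=0$ if $i$ lies on no two-way link.

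Since $A$ is primitive, each $h_k-\nu_i/(1-w)$ is analytic on a neighborhood of the closed unit disc. For $k=i$ its first two coefficients are $1-\nu_i$ and $-\nu_i$. On the circle, $\operatorname{Re}\frac1{1-w}=\frac12$ for $w\neq1$. It follows that
$$\langle2\operatorname{Re}h_i-1\rangle=1-\nu_i\le1,\qquad\langle\eta\,(2\operatorname{Re}h_i-1)\rangle=2.\tag{9}$$

### Step 2: A sum-of-squares identity

By (7), $\sum_j\nu_j\operatorname{av}_j|h|^2=\sum_k\nu_k|h_k|^2$. By (8), $|G_jm_j|=|h_j-\iota_j|$. Hence, for $|w|=1$ and $w\ne1$,
$$\sum_j\nu_j\big(\operatorname{av}_j|h|^2-|G_jm_j|^2\big)=\nu_i(2\operatorname{Re}h_i-1).\tag{10}$$
With $a=a_j$ and $\beta_j=a/(1+a)^2$, direct calculation gives
$$1-\beta_j\eta=\frac{|1+aw|^2}{(1+a)^2},\qquad 1-\beta_j\eta-|G_j|^2=\frac{a^2|1-w^2|^2}{(1+a)^2|1-aw|^2}.$$
We also have $\operatorname{av}_j|h|^2=\operatorname{av}_j|h-m_j|^2+|m_j|^2$. So the $j$-th bracket in (10) equals $\beta_j\eta\operatorname{av}_j|h|^2+\Gamma_j/(1+a_j)^2$, where
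$$\Gamma_j=\operatorname{av}_j\big|(1+aw)(h-m_j)\big|^2+a^2\Big|\frac{1-w^2}{1-aw}\,m_j\Big|^2\ge0.$$
By (5), $\sum_j\nu_j\beta_j\operatorname{av}_j|h|^2=\sum_kv_k|h_k|^2$. Thus (10) becomes
$$\eta\sum_kv_k|h_k|^2+\sum_j\frac{\nu_j\Gamma_j}{(1+a_j)^2}=\nu_i(2\operatorname{Re}h_i-1).\tag{11}$$

### Step 3: Lower bounds on $\Gamma_j$ for $j\to i$

Fix $j\to i$. Write $a=a_j$, $b=1-a$, $\bar f=\operatorname{av}_jf$, and $p=\bar\iota=a/b$. Define the nonnegative quadratic form
$$q(f)=\operatorname{av}_j(f-\bar f)^2+a^2\bar f^{\,2}.$$
It satisfies $q(\iota)=p(1-a-a^2)$. If $f_i=0$, the covariance of $f$ and $\iota$ under $\operatorname{av}_j$ is $-p\bar f$.

The functions inside the moduli in $\Gamma_j$ are analytic on the closed disc, because the pole at $1$ cancels. By Parseval's identity, keeping only some of their Taylor coefficients gives a lower bound. The constant coefficients give
$$\langle\Gamma_j\rangle\ge q(\iota).\tag{12}$$

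For $\langle\eta\Gamma_j\rangle$, the two multipliers become
$$(1-w)(1+aw)=1-bw-aw^2,\qquad\frac{(1-w)(1-w^2)}{1-aw}=1-bw-(1+ab)w^2+\cdots.$$
The constant coefficients again contribute $q(\iota)$. The coefficients of $w$ contribute
$$q(g-b\iota)\ge b^2q(\iota)+2pb(1-a^2)\bar g.\tag{13}$$
Since $\bar g\ge0$,
$$\langle\eta\Gamma_j\rangle\ge(1+b^2)q(\iota).\tag{14}$$

Suppose now that $i$ lies on no two-way link. Then $f=g'-bg$ has $f_i=0$. The coefficients of $w^2$ contribute the variance of $f-a\iota$ plus $a^2(\bar f-(1+ab)p)^2$. Dropping the terms quadratic in $f$, this is at least
$$a^2p(1-p)+a^2(1+ab)^2p^2+2p\theta\bar f,\qquad\text{where }\theta=a-a^2(1+ab)\in[0,a].$$
The first two terms sum to at least $a^2p$. The third is at least $-2pab\bar g$, which the last term of (13) absorbs because $a\le1-a^2$. In this case, therefore,
$$\langle\eta\Gamma_j\rangle\ge(1+b^2)q(\iota)+a^2p.\tag{15}$$

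### Step 4: Two moment bounds

Let $S_r=\sum_kv_k\langle\eta^r|h_k|^2\rangle$ for $r=1,2$. Integrate (11) against $1$ and against $\eta$, and discard $\Gamma_j$ unless $j\to i$. We use (9), (12) and (14), together with $\nu_i=\sum_{j\to i}a_j\phi_j$ and $\nu_jp=a_j\phi_j$. The identities
$$(1+a)^2-(1-a-a^2)=a(3+2a),$$
$$2(1+a)^2-(1+b^2)(1-a-a^2)=a(8+a-a^2+a^3)$$
then give
$$S_1\le\sum_{j:\,j\to i}\frac{\phi_ja_j^2}{(1+a_j)^2}(3+2a_j),\qquad S_2\le\sum_{j:\,j\to i}\frac{\phi_ja_j^2}{(1+a_j)^2}(8+a_j-a_j^2+a_j^3).$$
From now on let $a=\max_{j\to i}a_j\le1/2$. Both polynomials are increasing, so
$$S_1\le(3+2a)v_i,\qquad S_2\le(8+a-a^2+a^3)v_i.\tag{16}$$
If $i$ lies on no two-way link, (15) replaces the last factor in the sum for $S_2$ by $8-a_j^2+a_j^3$. In that case $S_2\le8v_i$.

### Step 5: Conclusion

We have $\sum_{s\ge0}H_sw^s=(1-w)^2R$ and $|1-a_iw|^2=(1-a_i)^2+a_i\eta$. Parseval's identity gives
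$$v_i+[M\mathbf v]_i=\sum_kv_k\big\langle\Phi(\eta|h_k|^2,\eta^2|h_k|^2)\big\rangle,\qquad\Phi(x,y)=\Big(\frac{a_i}x+\frac{(1-a_i)^2}y\Big)^{-1}.$$
The function $\Phi$ is concave, increasing in each argument, and homogeneous of degree one. By Jensen's inequality, the right side is at most $\Phi(S_1,S_2)$. Using (16) and $8/(3+2a)\ge\frac52-a$, we obtain
$$1+\frac{[M\mathbf v]_i}{v_i}\le\frac{8+a-a^2+a^3}{1+a_i(\frac12-a+a_i)}.\tag{17}$$
The denominator exceeds $1$, and $a-a^2+a^3\le\min\{3/8,\,a\}$. This proves the general bound.

It remains to treat tame nodes.

- If $d_i\le2d_j$ for all $j\to i$, then $a_i\ge a/2$. The denominator in (17) is then at least $1+a(1-a)/4\ge1+a/8$, so the ratio is less than $8$.
- If $i$ lies on no two-way link, then $\Phi(S_1,S_2)\le\Phi(4v_i,8v_i)=8v_i/(1+a_i^2)<8v_i$. ∎

## B Proof of Theorem 4.2: Quantized Gossip

For a row vector $\chi\in\mathbb R^n$, put $|\chi|^2=\sum_k\phi_k\chi_k^2$. This norm is dual to $\|\cdot\|_\phi$, so $|\chi W|\le|\chi|\,\|W\|_\phi$ for every $n\times n$ matrix $W$. From (5), (7) and $1/n\le a_j\le1/2$, we also have
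$$\phi_i\le5n\,v_i.\tag{18}$$

**Lemma B.1.** For every row vector $\chi$,
$$\sum_{s\ge1}\sum_kv_k(\chi J_s)_k^2\le2|\chi|^2.$$

*Proof.* Let $Y_t$ be the Markov chain that moves from $j$ to $k$ with probability $A_{kj}$. Then
$$|\chi|^2-|\chi A^2|^2=\sum_j\phi_j\operatorname{Var}(\chi_{Y_2}\mid Y_0=j).$$
Fix $j$ and let $\mu=(\chi A^2)_j$. As $k$ ranges over the nodes with $j\to k$, the events $\{Y_1=j,Y_2=k\}$ and $\{Y_1=k\}$ are all disjoint. The variance is therefore at least
$$\sum_{k:\,j\to k}\Big(a_j^2(\chi_k-\mu)^2+a_j\big((\chi A)_k-\mu\big)^2\Big)\ge\frac{a_j^2}{1+a_j}\sum_{k:\,j\to k}(\chi A-\chi)_k^2.$$
Hence $\sum_kv_k(\chi A-\chi)_k^2\le|\chi|^2-|\chi A^2|^2$. Apply this to $\chi A^{s-1}$ and sum over $s$. ∎

**Lemma B.2.** For $0\le\kappa\le1/(2\tau)$ and every $i$,
$$\sum_{s\ge1}e^{\kappa s}[M_s\mathbf v]_i\le\big(K(\mathcal G)+c\kappa\tau\big)v_i,\qquad\sum_{s\ge1}e^{\kappa s}\sum_kv_k(J_s)_{ik}^2\le c\,\phi_i.$$

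*Proof.* Let $r_t^2=\sum_{s\ge t}[M_s\mathbf v]_i$. Theorem 4.1 gives $r_2\le r_1\le3\sqrt{v_i}$.

Let $\psi$ be row $i$ of $A$ with its diagonal entry set to zero. By (5), $|\psi|^2\le\frac94v_i$. For $s\ge2$,
$$[H_{s+1}]_i=a_i[H_s]_i+\psi A^{s-2}(A-I)^2.$$
Minkowski's inequality, Lemma B.1 and (2) give, for $t\ge2$,
$$r_{t+1}\le\tfrac12r_t+\sqrt2\,\big|\psi(A^{t-2}-\Pi)(A-I)\big|\le\tfrac12r_t+c\sqrt{v_i}\,2^{-t/\tau}.$$
Since $2^{-1/(2\tau)}\ge2^{-1/2}>\frac12$, induction yields $r_t^2\le c\,v_i2^{-t/\tau}$. Summation by parts now gives
$$\sum_{s\ge1}e^{\kappa s}[M_s\mathbf v]_i=r_1^2+\sum_{t\ge1}\big(e^{\kappa t}-e^{\kappa(t-1)}\big)r_t^2\le K(\mathcal G)v_i+c\kappa v_i\sum_{t\ge1}e^{\kappa t}2^{-t/\tau}.$$
The last sum is $O(\tau)$ because $\frac12<\ln2$. This proves the first bound.

For the second, apply Lemma B.1 with $\chi=[A^t-\Pi]_i$. It gives $\sum_{s>t}\sum_kv_k(J_s)_{ik}^2\le8\phi_i4^{-t/\tau}$ for $t\ge0$. Sum by parts in the same way. ∎

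We now prove the theorem. Let $p_i(t)=\mathbb E\|\mathbf u_i(t)\|^2$. By Assumption 3, errors belonging to different nodes or rounds are orthogonal in $L^2$ and have mean zero. So (4) gives
$$p_i(t)\le\|[J_tX(0)]_i\|^2+\omega^2\sum_{s=1}^t[M_s\mathbf p(t-s)]_i.\tag{19}$$
Note that $\omega<1$, because $K(\mathcal G)\ge(2-a_i)^2>1$. By Lemma B.2 we can choose $\kappa=\varepsilon/(c\tau)\le1/(2\tau)$ such that
$$\omega^2\sum_{s\ge1}e^{\kappa s}M_s\mathbf v\le(1-\varepsilon/2)\,\mathbf v.$$

By (2), $\|J_t\|_\phi\le8\cdot2^{-t/\tau}$. With (18), the first term of (19) is at most $Fv_ie^{-\kappa t}$, where $F=cn\|X(0)\|_\phi^2$. Induction on $t$ then gives
$$p_i(t)\le\frac{2F}\varepsilon\,v_i\,e^{-\kappa t}.$$
By (3) and the second bound of Lemma B.2,
$$\mathbb E\|\mathbf x_i(t)-[A^tX(0)]_i\|^2\le\frac{cn\phi_i}\varepsilon\|X(0)\|_\phi^2\,e^{-\kappa t}.$$
The unquantized part satisfies
$$\|[A^tX(0)]_i-y_i(t)\bar{\mathbf x}(0)\|^2\le\phi_i\,\|A^t-\Pi\|_\phi^2\,\|X(0)-\mathbf 1\bar{\mathbf x}(0)\|_\phi^2.$$
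Both $\|X(0)\|_\phi^2$ and $\|X(0)-\mathbf 1\bar{\mathbf x}(0)\|_\phi^2$ are at most $(n/\delta)\|X(0)\|_F^2$. Add the two estimates, divide by $y_i(t)^2$, and apply (2). The numerical conditions on $\omega$ follow from Theorem 4.1. ∎

## C Proof of Theorem 4.3: Convex and Non-convex Objectives

**Consensus error.** By Assumption 4 and (2), both $B(t)$ and $\frac1n\mathbf 1\mathbf 1^TB(t)$ have root-mean-square $\phi$-norm at most $b_0:=\alpha Dn/\sqrt\delta$.

Let $\Theta=\max_{i,\,t\le T}\mathbb E\|\mathbf u_i(t)\|^2/v_i$, which is finite. By (18), row $i$ of the first sum in (4) has root mean square at most $c\tau b_0\sqrt{nv_i}$. The quantization errors are still mutually orthogonal, so row $i$ of the second sum has mean square at most $(1-\varepsilon)\Theta v_i$. Minkowski's inequality, which needs no independence between the two sums, gives
$$\sqrt\Theta\le c\tau b_0\sqrt n+\sqrt{(1-\varepsilon)\Theta},\qquad\text{so}\qquad\Theta\le\frac{cn\tau^2b_0^2}{\varepsilon^2}.$$

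By (3), the vector $y_i(t+1)\big(\mathbf z_i(t+1)-\bar{\mathbf x}(t)\big)$ is row $i$ of
$$\sum_{s=1}^t\Big((A^s-\Pi)-(A^{t+1}-\Pi)\frac{\mathbf 1\mathbf 1^T}n\Big)B(t+1-s)+\sum_{s=1}^{t+1}J_sE(t+1-s).$$
By (2), the first sum contributes root mean square at most $4\tau b_0\sqrt{\phi_i}$. By Lemma B.1, the second contributes mean square at most $2\omega^2\Theta\phi_i$. Dividing by $y_i(t+1)^2$ gives
$$\mathbb E\|\mathbf z_i(t+1)-\bar{\mathbf x}(t)\|^2\le\frac{cn^3\tau^2\alpha^2D^2}{\varepsilon^2\delta^2},$$
which is the stated bound $\Delta$.

**Non-convex objectives.** The rest is the usual argument for SGD with perturbed iterates. Let $\mathbf g_t=\frac1n\sum_i\nabla f_i(\mathbf z_i(t+1))$. Since $A$ is column stochastic, $\bar{\mathbf x}(t+1)$ equals $\bar{\mathbf x}(t)-\alpha\mathbf g_t$ plus conditionally centered noise of variance at most $\alpha^2\sigma^2/n$. Also $\mathbb E\|\mathbf g_t-\nabla f(\bar{\mathbf x}(t))\|^2\le L^2\Delta$ and $\alpha\le1/(4L)$. Smoothness gives
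$$\mathbb Ef(\bar{\mathbf x}(t+1))\le\mathbb Ef(\bar{\mathbf x}(t))-\frac\alpha2\mathbb E\|\nabla f(\bar{\mathbf x}(t))\|^2+\frac{\alpha L^2\Delta}2+\frac{\alpha^2L\sigma^2}{2n}.$$
Sum over $t<T$ and substitute the value of $\alpha$.

**Convex objectives.** Convexity and smoothness give
$$\nabla f_i(\mathbf z)\cdot(\mathbf x-\mathbf z^\star)\ge f_i(\mathbf x)-f_i(\mathbf z^\star)-\tfrac L2\|\mathbf x-\mathbf z\|^2,\qquad\|\nabla f(\mathbf x)\|^2\le2L(f(\mathbf x)-f^\star).$$
Put $\gamma_t=\mathbb Ef(\bar{\mathbf x}(t))-f^\star$. Then $\mathbb E\|\mathbf g_t\|^2\le2L^2\Delta+4L\gamma_t$. Expanding the square and using $\alpha\le1/(4L)$,
$$\mathbb E\|\bar{\mathbf x}(t+1)-\mathbf z^\star\|^2\le\mathbb E\|\bar{\mathbf x}(t)-\mathbf z^\star\|^2-\alpha\gamma_t+\tfrac32\alpha L\Delta+\frac{\alpha^2\sigma^2}n.$$
Hence
$$\frac1T\sum_{t<T}\gamma_t\le\frac{\|\mathbf z^\star\|^2}{\alpha T}+\frac{\alpha\sigma^2}n+\frac32L\Delta.$$
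Finally, $f(\mathbf z)-f^\star\le2(f(\mathbf x)-f^\star)+L\|\mathbf z-\mathbf x\|^2$. Apply this with $\mathbf z=\mathbf z_i(t+1)$ and $\mathbf x=\bar{\mathbf x}(t)$, average over $t$, and use Jensen's inequality. ∎

## D Proofs of Theorem 5.1 and Proposition 5.3: Lower Bounds

### The gain of a layered cycle

The matrix $A$ of $\mathcal C_{P,m}$ is normal, and the graph is vertex-transitive. So $\mathbf v$ is constant, and all row and column sums of $M_s$ equal $k_s:=\|H_s\|_F^2/n$. It follows that $1+K=1+\sum_{s\ge1}k_s$ is the average, over the eigenvalues $\mu$ of $A$, of
$$\Psi(\mu)=1+|2-\mu|^2+\frac{|1-\mu|^4}{1-|\mu|^2},\qquad\Psi(1)=2.$$
For real $\mu$ this simplifies to $\Psi(\mu)=\frac8{1+\mu}-2$.

Put $a=1/(m+1)$. There are two kinds of eigenvalues.

- The eigenvalue $a$ occurs $P(m-1)$ times, and $\Psi(a)=\frac{6m+4}{m+2}$.
- The others are $\mu=a+(1-a)\zeta$ with $\zeta^P=1$. For these, $\Psi(\mu)=2+m|1-\zeta|^2$, whose average over $\zeta$ is $2+2m$.

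Therefore
$$1+K=\frac1m\Big((m-1)\frac{6m+4}{m+2}+2+2m\Big)=8-\frac{12}{m+2}.$$

### Divergence

Suppose $\omega^2K>1$, and choose $\rho>1$ with $\omega^2\sum_{s\ge1}k_s\rho^{-s}=1$. Let $\mathbb E_t$ denote expectation given the history just before the quantization in round $t$. Define
$$V(t)=\sum_{l\ge0}\rho^{-l}\,\|\mathbb E_tU(t+l)\|_F^2.$$
Then $V(0)\ge\|X(0)\|_F^2>0$. By (4), $\mathbb E_{t+1}U(t+1+l)=\mathbb E_tU(t+1+l)+H_{l+1}E(t)$. Hence
$$\mathbb E_tV(t+1)=\rho\big(V(t)-\|U(t)\|_F^2\big)+\omega^2\sum_{l\ge0}\rho^{-l}k_{l+1}\|U(t)\|_F^2=\rho V(t).\tag{20}$$

Given the history, $\sqrt{V(t+1)}$ is the norm of an affine function of the Gaussian vectors $\boldsymbol\xi_1,\dots,\boldsymbol\xi_n$ in (6). The linear part acting on $\boldsymbol\xi_j$ has squared operator norm $\rho\|\mathbf u_j(t)\|^2/d$. By Cauchy–Schwarz, $\sqrt{V(t+1)}$ has squared Lipschitz constant at most $\rho\|U(t)\|_F^2/d\le\rho V(t)/d$.

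The Gaussian Poincaré inequality bounds the variance of a Lipschitz function of a standard Gaussian vector by its squared Lipschitz constant. Combined with (20), it gives
$$\mathbb E_t\sqrt{V(t+1)}\ge\sqrt{\rho(1-1/d)}\,\sqrt{V(t)}.$$
So $\mathbb EV(t)$ grows exponentially for every $d$, and $\mathbb E\sqrt{V(t)}$ does so whenever $d>\rho/(\rho-1)$.

It remains to pass from $V$ to $Z$. For $l\ge1$ we have $\mathbb E_tU(t+l)=J_lX(t)$, so $\sqrt{V(t)}$ is at most a fixed multiple of $\|U(t)\|_F+\|X(t)\|_F$. Next, $X(t+1)-AX(t)=(A-I)E(t)$. Averaging out the errors of all nodes other than $j$, Jensen's inequality gives, for $r\in\{1,2\}$,
$$\mathbb E\|X(t+1)-AX(t)\|_F^r\ge2^{-r}\,\mathbb E\|\mathbf e_j(t)\|^r.$$
By (6), the right side is a fixed positive multiple of $\mathbb E\|\mathbf u_j(t)\|^r$. Thus $\mathbb EV(t)^{r/2}$ is at most a fixed multiple of $\mathbb E\|X(t)\|_F^r+\mathbb E\|X(t+1)\|_F^r$. Since $y_i(t)\le n$, we have $\|X(t)\|_F\le n\|Z(t)\|_F$, and Theorem 5.1 follows. ∎

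### Proof of Proposition 5.3

For (a) and (b), start from the scalar $+1$ on one layer and $-1$ on the other. This is an eigenvector of $A$ with eigenvalue $\mu=-\frac{m-1}{m+1}$, and all iterates remain multiples of it. On this line, $H_s$ acts as the coefficient of $w^s$ in $(1-w)^2/(1-\mu w)$. Also $x(t+1)-\mu x(t)=(\mu-1)e(t)$ and $|e(t)|=\omega|u(t)|$. It therefore suffices to show that $u$ diverges.

(a) By (4), the generating function of $u(t)$ is
$$\frac{1-w}{(1+\omega)(1-\mu w)-\omega(1-w)^2}.$$
The denominator equals $1$ at $w=0$. It is negative at $w=-1$ when $\omega>1/(2m+1)$. So there is a pole in $(-1,0)$.

(b) The second moments satisfy the scalar version of (19) with equality. Its kernel has total mass $\omega^2(\Psi(\mu)-1)=\omega^2(4m+1)>1$. Hence $\sum_t\mathbb E\,u(t)^2w^t$ has radius of convergence less than $1$.

(c) The eigenvalues are $1$ and $2a-1$, so $\sum_{s\ge1}k_s=2/a-1$. The divergence argument above applies without change. ∎
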